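\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bfm}{\boldsymbol{m}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bzero}{\boldsymbol{0}}

\begin{document}

\title{An Elementary Proof of Asymptotic Normality for the Complier Expected Shortfall Treatment Effect Estimator}
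\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complier expected shortfall treatment effect measures how a treatment shifts the average of one tail of the outcome distribution among subjects who follow their assignment. Wei, Tan and He estimate it by weighted least squares with kernel-based weights. They derive asymptotic normality from empirical process theory and from general theorems on kernel functionals. We give a short proof that needs only Markov's inequality, the central limit theorem, and the convergence of convolutions in $L^1$. The main observation is that the truncated weights satisfy a quadratic Taylor bound for every sample, so that no uniform convergence is required. The proof gives an expansion with an explicit smoothing bias, and the normal limit follows under the bias bound on which the original proof relies. That bound is not among the printed conditions, and an example shows that the theorem is false without some restriction on the bias.
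\end{abstract}

\section{Introduction}

A policy is often judged by its effect on those who are worst off. The expected shortfall, which averages the outcome below a given quantile, is a natural summary for this purpose. \citet{Barendse} showed that an expected shortfall regression can be fitted by least squares after a preliminary quantile regression, with a score that is insensitive to the first step. \citet{HTZ} developed a finite-sample theory for this method.

When subjects select their own treatment, a binary instrument identifies effects among compliers. \citet{AAI} estimated complier quantile effects by weighting each subject with the conditional probability of being a complier. \citet{ChenYen} combined these weights with a joint loss for the quantile and the expected shortfall. \citet{WTH}, henceforth WTH, combined them with the two-step method and estimated the weights by kernel regression. The main result of WTH, their Theorem~3, states that the resulting estimator is asymptotically normal whenever the quantile coefficients are estimated with error $o_p(n^{-1/4})$.

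The only proof of this result that we know of is the original one. It first obtains a preliminary rate of convergence and then linearizes the estimating equation. These steps use the entropy conditions of \citet{Andrews}, a law of the iterated logarithm for empirical processes \citep{AT}, and a stochastic equicontinuity theorem \citep{DMR}. The effect of estimating the weights is obtained from two results of \citet{Newey}: a uniform convergence rate, and an asymptotic linearity theorem for kernel functionals.

In this article, we prove the result without any of these five tools. The estimated weights are truncated to $[0,1]$. Their Taylor remainder is therefore quadratic in the kernel errors even when these errors are large or a denominator vanishes, and it can be bounded by the variance of a sample mean. One more variance calculation expands the weighted average of any fixed bounded function. The theorem follows by applying this expansion to three such functions.

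The individual devices have a long history. Taylor expansion combined with boundedness is the classical way to approximate moments of functions of sample means \citep[Section~27.7]{Cramer}. Our second variance calculation is the projection argument of \citet{Hoeffding}, applied to kernel estimators by \citet{PSS} and \citet[Section~8]{NM}. The bound that we use for the hinge function is familiar from quantile regression \citep{Pollard,Knight}, and WTH use it for their quantile step. \citet{HTZ} exploit the closed form of the second step. Expansions that retain the smoothing bias are studied in general by \citet{ChoiYang}. Our contribution is to combine these devices into a complete proof that uses only second moments.

One qualification is needed. The results that WTH take from \citet{Newey} rest on a bound for the smoothing bias. Their printed conditions do not imply this bound, and under those conditions alone their theorem is false (Section~\ref{sec:example}). We state the bound explicitly and prove the theorem under it, for the same estimator, bandwidths, first-step rate and limiting covariance. We also weaken the bound to a necessary and sufficient condition.

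\section{Preliminaries on the Potential Outcomes Framework}

Let $V$ be a binary instrument and let $\bX\in\mathbb{R}^l$ be a covariate vector whose first entry is one. Write $D(0),D(1)\in\{0,1\}$ for the potential treatments and $Y(0),Y(1)$ for the potential outcomes. The outcomes are indexed by the treatment alone, which expresses the exclusion restriction. We observe $D=D(V)$ and $Y=Y(D)$. The compliers form the event $\cC=\{D(1)>D(0)\}$.

\begin{assumption}\label{as:iv}
Given $\bX$, the instrument $V$ is independent of $\{Y(0),Y(1),D(0),D(1)\}$. Almost surely, $D(1)\ge D(0)$, $\Pr(\cC|\bX)>0$ and $0<\Pr(V=1|\bX)<1$.
\end{assumption}

Let $\bZ=(D,\bX^\top)^\top$, $\pi=\E(V|\bX)$ and $v=\E(V|Y,\bZ)$. The weight of \citet{AAI} is
\begin{equation}\label{eq:kappa}
\kappa=\varphi_D(\pi,v),\qquad \varphi_D(\pi,v)=1-\frac{D(1-v)}{1-\pi}-\frac{(1-D)v}{\pi}.
\end{equation}
It equals $\Pr(\cC|Y,\bZ)$; see Proposition~\ref{prop:id} in Appendix~\ref{app:prop}. Its partial derivatives in $\pi$ and $v$ are
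\[
a^{(1)}=\frac{(1-D)v}{\pi^2}-\frac{D(1-v)}{(1-\pi)^2},\qquad a^{(2)}=\frac{D}{1-\pi}-\frac{1-D}{\pi}.
\]

\section{The Two-Step Method}

\subsection{Model Assumptions}

Fix $\alpha\in(0,1)$. Let $Q_\alpha$ denote the $\alpha$th quantile and $S_\alpha=\alpha^{-1}\int_0^\alpha Q_u\,du$ the expected shortfall. The model is
\begin{equation}\label{eq:model}
Q_\alpha\{Y(d)|\bX,\cC\}=(d,\bX^\top)\bbeta^*,\qquad S_\alpha\{Y(d)|\bX,\cC\}=(d,\bX^\top)\bgamma^*,\qquad d=0,1.
\end{equation}
The first entry of $\bgamma^*$ is the complier expected shortfall treatment effect. Assumption~\ref{as:iv} and Model~\eqref{eq:model} are in force throughout.

\subsection{Estimation Procedure}

The data are $O_i=(Y_i,\bZ_i,V_i)$, $i=1,\dots,n$, and a subscript $i$ denotes evaluation at $O_i$. Both $\pi$ and $v$ are regressions of the form $r(W)=\E(V|W)$, with $W^{(1)}=\bX$ and $W^{(2)}=(Y,\bZ)$ respectively. We drop the label $k\in\{1,2\}$ from statements that apply to both.

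Let $w_c\in\mathbb{R}^q$ collect the continuous coordinates of a value $w$ of $W$, so that $q\le l$. Given a kernel $K=K_k$ and a bandwidth $\sigma=\sigma_{k,n}$, set
\[
\cK_n(w,w')=\sigma^{-q}K\{(w_c-w_c')/\sigma\}\,I(w\text{ and }w'\text{ have the same discrete coordinates}),
\]
with $K=1$ if $q=0$. The estimates $\hat\pi_i$ and $\hat v_i$ are the two instances of
\[
\hat r_i=\frac{\sum_{j=1}^n\cK_n(W_i,W_j)V_j}{\sum_{j=1}^n\cK_n(W_i,W_j)}.
\]
For constants $0<c_{l,n}<c_{u,n}<1$, the estimated weights are
\[
\hat\kappa_i=\varphi_{D_i}(\hat\pi_i,\hat v_i),\qquad \tilde\kappa_i=\min\{\max(\hat\kappa_i,c_{l,n}),c_{u,n}\}.
\]
If a denominator vanishes, $\hat\kappa_i$ may be given any value in $[0,1]$.

Write $x_+=\max(x,0)$ and $g(\bgamma,\bbeta)=\bZ^\top(\bgamma-\bbeta)+\alpha^{-1}(\bZ^\top\bbeta-Y)_+$. Given an estimator $\hat\bbeta$ of $\bbeta^*$, the estimator $\hat\bgamma$ solves
\begin{equation}\label{eq:est}
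\sum_{i=1}^n\tilde\kappa_i\bZ_i\,g_i(\hat\bgamma,\hat\bbeta)=\bzero .
\end{equation}
WTH obtain $\hat\bbeta$ by quantile regression with weights $\tilde\kappa_i$. We allow it to be any function of the same data.

\section{Asymptotic Properties}\label{sec:asym}

We keep the labels that WTH give to their conditions. Their Condition (C4) concerns only the quantile step and is not assumed in their Theorem~3. Below, $c>0$ is a fixed constant that may be taken as small as we wish.

\begin{itemize}
\item[(C1)] The observations $O_i$ are independent copies of $(Y,\bZ,V)$.
\item[(C2)] The discrete covariates take finitely many values. Given $\cC$, $D$ and these covariates, the continuous coordinates of $(Y,\bX)$ have compact support. On the support, their density is three times continuously differentiable and lies between two positive constants.
\item[(C3)] The matrix $\bJ=\E\{I(\cC)\bZ\bZ^\top\}$ is nonsingular.
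\item[(C5)] Almost surely, $\kappa>c$ and $c<\pi<1-c$.
\item[(C6)] Both $c_{l,n}$ and $1-c_{u,n}$ are $o(n^{-1/2})$.
\item[(C7)] Each $K_k$ is bounded, integrates to one, and has a bounded support on which its derivative is Lipschitz. Its moments of orders $1,\dots,s_k-1$ vanish.
\item[(C8)] For some $p\ge\max(s_1,s_2)$, the functions $\pi$ and $v$ have $p$ continuous derivatives, $n\sigma_{k,n}^{2p}\to0$, and $n\sigma_{k,n}^{2l+2}/(\log n)^2\to\infty$.
\end{itemize}

We read (C2) and (C5) in the way that WTH describe and use them. First, the density of $\bX$, by which the estimator $\hat\pi$ divides, is also bounded away from zero on its support. This is automatic when the supports in (C2) are rectangles. Second, WTH state that $\kappa$ is bounded away from one as well as from zero. We require slightly less, so as to cover one-sided compliance: in each treatment arm, either $\kappa<1-c$ almost surely or $\kappa=1$ almost surely. Remark~\ref{rem:trunc} relaxes this further.

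Let $f$ be the density of $W$ with respect to $\lambda$, the product of counting measure and Lebesgue measure, and let $\cS=\{f>0\}$. The complier density of $W^{(2)}$ is proportional to $\kappa f^{(2)}$, and $c<\kappa\le1$. It follows that $(Y,\bZ)$ is bounded and that, for both regressions, $c\le f\le C$ on $\cS$. Here and below, $C$ denotes a constant that does not depend on $n$.

To describe the smoothing bias, normalize the kernel by
\[
F_n(w)=\max\{\E\,\cK_n(w,W),\,c\},\qquad \omega(w,w')=\cK_n(w,w')/F_n(w),
\]
and define
\[
b(w)=\E[\omega(w,W)\{V-r(w)\}],\qquad e(w)=\E\{\omega(w,W)\}-1.
\]
Wherever $\E\,\cK_n(w,W)\ge c$, we have $e(w)=0$, and $b(w)$ is the usual bias of a kernel regression. For a bounded function $h$ of $(Y,\bZ)$, put
\[
\delta_n^2=\sum_{k=1}^2\E\{b^{(k)}(W^{(k)})^2+e^{(k)}(W^{(k)})^2\},\qquad
\mu_n(h)=\sum_{k=1}^2\E\{h\,a^{(k)}b^{(k)}(W^{(k)})\}.
\]
These quantities are not random, and $\mu_n(h)=O(\delta_n)$. Finally, let $\bfm=\bZ g(\bgamma^*,\bbeta^*)$ and
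\[
\bPsi=\bfm\,\varphi_D(\pi,V)+\E(\bfm\,a^{(1)}|\bX)(V-\pi),\qquad \bOmega=\E(\bPsi\bPsi^\top).
\]
Our $\bJ$ and $\bOmega$ are the matrices $\bJ_2$ and $\bOmega_2$ of WTH. The first theorem makes no assumption on the bias.

\begin{theorem}[Expansion of $\hat\bgamma$]\label{thm:exp}
Assume (C1)--(C3), (C5)--(C8) and $\|\hat\bbeta-\bbeta^*\|=o_p(n^{-1/4})$. Then $\E\bPsi=\bzero$ and
\[
\hat\bgamma-\bgamma^*=-\bJ^{-1}\Big\{\frac1n\sum_{i=1}^n\bPsi_i+\mu_n(\bfm)\Big\}+O_p(\delta_n^2)+o_p(n^{-1/2}).
\]
\end{theorem}

WTH apply Lemma~B.3 and Theorem~4.2 of \citet{Newey} on the whole support, with the bandwidth condition $n\sigma^{2p}\to0$. The bias estimate underlying this application is
\begin{equation}\label{eq:bias}
\E\,\cK_n(w,W)=f(w)+O(\sigma^p),\qquad \E\{\cK_n(w,W)V\}=r(w)f(w)+O(\sigma^p),
\end{equation}
uniformly in $w$. It gives $|b|+|e|=O(\sigma^p)$. We need only the mean-square version of this bound.

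\begin{theorem}[Asymptotic distribution of $\hat\bgamma$]\label{thm:clt}
Under the assumptions of Theorem~\ref{thm:exp}, if $\delta_n=O(\sigma_{1,n}^p+\sigma_{2,n}^p)$, then
\begin{equation}\label{eq:clt}
n^{1/2}(\hat\bgamma-\bgamma^*)\to_d N(\bzero,\bJ^{-1}\bOmega\bJ^{-1}).
\end{equation}
More generally, if $\delta_n=o(n^{-1/4})$, then \eqref{eq:clt} holds if and only if $\mu_n(\bfm)=o(n^{-1/2})$.
\end{theorem}

The first assertion is Theorem~3 of WTH with its bias bound made explicit. The second shows that, when the bias is below the $n^{-1/4}$ rate that WTH require of the weights, we obtain \eqref{eq:clt} in every case in which it is true.

\begin{remark}\label{rem:bias}
Smoothness matters only for verifying the bias bound. Suppose that $s_k=p$, and that $f$ and $rf$ have bounded continuous $p$th derivatives on a ball of fixed radius about $w$. For $\phi=f$ or $rf$, expand $\int K(u)\phi(w_c-\sigma u)\,du$ in $\sigma$. The terms of degrees $1,\dots,p-1$ integrate to zero, which proves \eqref{eq:bias} at $w$. This argument does not apply at the boundary of $\cS$. There one has, for example, $b(w)=e(w)=0$ if $r$ is constant within the kernel window and $\E\,\cK_n(w,W)\ge c$. The proof of Theorem~\ref{thm:exp} uses no derivatives of $f$, $r$ or $K$, and it uses the bandwidth conditions only through $\sigma\to0$ and $n\sigma^{2q}\to\infty$.
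\end{remark}

\begin{remark}\label{rem:trunc}
The upper restriction on $\kappa$ is used once, in \eqref{eq:trunc}. Without it, that inequality holds with $(\hat\kappa_i-1)_+$ added to its right side. Both theorems therefore hold under the one-sided bound $\kappa>c$ whenever $n^{-1/2}\sum_i(\hat\kappa_i-1)_+\to_p0$, that is, whenever truncation at one is negligible. For nonnegative kernels this sum is zero.
\end{remark}

\section{An Example with Boundary Bias}\label{sec:example}

This section is not used in the proofs. It shows that (C1)--(C8) alone do not imply \eqref{eq:clt}, even when $s_k=p$. Smoothness in (C2) has to mean smoothness on the support, since a density that is continuous on the whole space cannot be bounded away from zero on a compact support.

Let $\bX=1$ and let $Y(0)=Y(1)=Y$ be uniform on $[0,1]$. Given $Y$, a subject is a complier with probability $(1+Y)/3$. Otherwise the subject is equally likely to be always treated or never treated. Let $V$ be an independent fair coin. Then $D$ is independent of $Y$, and
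\[
\pi=\tfrac12,\qquad \kappa=\tfrac13(1+Y),\qquad v=\tfrac12+(D-\tfrac12)\kappa,\qquad a^{(2)}=4(D-\tfrac12).
\]
Model~\eqref{eq:model} holds with zero treatment effects and with intercepts $\beta_0\in(0,1)$ and $\gamma_0$. Take $c=1/4$, $p=4$, $\sigma=n^{-1/5}$, any truncation levels satisfying (C6), and the fourth-order kernel
\[
K(u)=\tfrac{105}{64}(1-u^2)^2(1-3u^2)I(|u|\le1).
\]
All the listed conditions hold. So does (C4) of WTH, which asks for a positive complier density at the quantile.

For $0\le t\le1$, let $G_j(t)=\int_{-t}^1u^jK(u)\,du$. The function $G_0$ increases from $1/2$ on $[0,3^{-1/2}]$ and then decreases to one, and $G_0(1/3)=0.954\ldots<1$. Also,
\[
G_1(t)=\tfrac{35}{512}(1-t^2)^3(1-9t^2),\qquad \int_0^1G_1(t)\,dt=\int_0^1u^2K(u)\,du=0.
\]
Both $G_1(t)$ and $1/G_0(t)-1/G_0(1/3)$ thus have the sign of $1/3-t$ on $(0,1)$. Hence
\[
\theta=\int_0^1\frac{G_1(t)}{G_0(t)}\,dt=\int_0^1G_1(t)\Big\{\frac1{G_0(t)}-\frac1{G_0(1/3)}\Big\}dt>0 .
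\]

Let $\sigma<1/2$. Then $b^{(1)}=e^{(1)}=e^{(2)}=0$. The product $a^{(2)}b^{(2)}$ equals $\sigma G_1(t)/\{3G_0(t)\}$ at $Y=\sigma t$, takes the opposite value at $Y=1-\sigma t$, and vanishes on $[\sigma,1-\sigma]$. Since $\bfm=\bZ\{\gamma_0-\beta_0+(\beta_0-Y)_+/\alpha\}$, we obtain
\[
\delta_n^2=O(\sigma^3)=o(n^{-1/2}),\qquad \mu_n(\bfm)=\sigma^2\Big\{\frac{\theta\beta_0}{3\alpha}+o(1)\Big\}\E\bZ .
\]
By Theorem~\ref{thm:exp}, $n^{1/2}\|\hat\bgamma-\bgamma^*\|$ diverges at the rate $n^{1/10}$ for every $\hat\bbeta$ with error $o_p(n^{-1/4})$.

The quantile estimator of WTH has such an error here. Equations \eqref{eq:mse} and \eqref{eq:global} below give $n^{-1}\sum_i|\tilde\kappa_i-\kappa_i|=o_p(n^{-1/4})$. By Chebyshev's inequality, for each fixed $x$ and $d$,
\[
n^{-3/4}\sum_{i=1}^n\tilde\kappa_iI(D_i=d)\{I(Y_i\le\beta_0+xn^{-1/4})-\alpha\}\to_p x(1+\beta_0)/6 .
\]
Taking small $x$ of either sign shows that the weighted sample quantile in each arm is $\beta_0+o_p(n^{-1/4})$.

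\section{Discussion}

WTH truncate the weights so that they are valid probabilities. The same truncation also removes the need for uniform convergence, and reduces the analysis of $\hat\bgamma$ to two variance calculations. We have not revisited their results on the quantile estimator or on the bootstrap.

The bias in Section~\ref{sec:example} is the familiar boundary effect of kernel regression, and the usual remedy fits our argument. The proofs use the kernel only through \eqref{eq:K1} and \eqref{eq:K2}. On a rectangular support, both properties persist if $\cK_n(w,\cdot)$ is replaced by a boundary kernel \citep{GMM} for $w$ within $O(\sigma)$ of the boundary, because the measure of that strip tends to zero. If these kernels have order $p$, and $f$ and $r$ have $p$ continuous derivatives on the rectangle, then the calculation in Remark~\ref{rem:bias} gives \eqref{eq:bias} at every point.

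\appendix

\section{Propositions}\label{app:prop}

Let $\epsilon=Y-\bZ^\top\bbeta^*$ and $\bM=\bZ\bZ^\top\{\alpha^{-1}I(\epsilon\le0)-1\}$. The following identities are known from \citet{AAI} and WTH. We prove them to keep the article self-contained.

\begin{prop}\label{prop:id}
We have $\kappa=\Pr(\cC|Y,\bZ)$. Under (C2), $\E(\kappa\bZ\bZ^\top)=\bJ$, $\E(\kappa\bM)=\bzero$ and $\E(\kappa\bfm)=\bzero$.
\end{prop}

\begin{proof}
Let $h=h(Y,D,\bX)$ be bounded. We have $D(1-V)=I\{D(0)=1\}(1-V)$, and monotonicity gives $h=h\{Y(1),1,\bX\}$ on $\{D(0)=1\}$. The conditional independence of $V$ then yields
\[
\E\{hD(1-V)/(1-\pi)\}=\E[hI\{D(0)=1\}].
\]
In the same way, $\E\{h(1-D)V/\pi\}=\E[hI\{D(1)=0\}]$. As $\varphi_D$ is affine in its second argument, $\E(h\kappa)=\E\{h\varphi_D(\pi,V)\}=\E\{hI(\cC)\}$. This proves the first two claims.

On $\cC$ we have $D=V$, so the law of $Y$ given $(D=d,\bX,\cC)$ is that of $Y(d)$ given $(\bX,\cC)$. This law is continuous. Model~\eqref{eq:model} therefore gives $\Pr(\epsilon\le0|\bZ,\cC)=\alpha$ and $\E\{(-\epsilon)_+|\bZ,\cC\}=\alpha\bZ^\top(\bbeta^*-\bgamma^*)$. Thus $\bM$ and $\bfm$ have mean zero given $(\bZ,\cC)$.
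\end{proof}

\section{Proof of Theorems~\ref{thm:exp}--\ref{thm:clt}}

For each of the two regressions, write $\omega_{ij}=\omega(W_i,W_j)$ and
\[
A_i=\frac1n\sum_{j=1}^n\omega_{ij}(V_j-r_i).
\]
Let $L_i=a_i^{(1)}A_i^{(1)}+a_i^{(2)}A_i^{(2)}$. We use two lemmas, which hold under the conditions of Theorem~\ref{thm:exp} and are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:lin}
We have $n^{-1}\sum_{i=1}^n|\tilde\kappa_i-\kappa_i-L_i|=O_p(\delta_n^2)+o_p(n^{-1/2})$.
\end{lemma}

\begin{lemma}\label{lem:proj}
We have $\delta_n\to0$. For either regression and any bounded function $a$ of $(Y,\bZ)$, with $\bar a(W)=\E(a|W)$,
\[
\frac1n\sum_{i=1}^na_iA_i=\frac1n\sum_{i=1}^n\bar a_i(V_i-r_i)+\E\{a\,b(W)\}+o_p(n^{-1/2}).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
Let $h$ be a bounded function of $(Y,\bZ)$; vectors and matrices are treated entry by entry. Apply Lemma~\ref{lem:lin}, and then Lemma~\ref{lem:proj} with $a=ha^{(k)}$ for $k=1,2$. This gives
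\begin{equation}\label{eq:master}
\frac1n\sum_{i=1}^n\tilde\kappa_ih_i=\frac1n\sum_{i=1}^n\psi_i(h)+\mu_n(h)+O_p(\delta_n^2)+o_p(n^{-1/2}),
\end{equation}
where
\[
\psi(h)=h\kappa+ha^{(2)}(V-v)+\E(ha^{(1)}|\bX)(V-\pi).
\]
The variable $\psi(h)$ is bounded and has mean $\E(\kappa h)$. Since $\kappa+a^{(2)}(V-v)=\varphi_D(\pi,V)$, we have $\psi(\bfm)=\bPsi$, and so $\E\bPsi=\bzero$.

Denote the left side of \eqref{eq:master} by $\hat\bJ$, $\hat\bM$ and $\hat\bfm$ when $h$ is $\bZ\bZ^\top$, $\bM$ and $\bfm$, respectively. Put $\rho_n=n^{-1/2}+\delta_n$, which tends to zero. By \eqref{eq:master} and Proposition~\ref{prop:id},
\begin{equation}\label{eq:rates}
\hat\bJ=\bJ+O_p(\rho_n),\qquad \hat\bM=O_p(\rho_n),\qquad \hat\bfm=O_p(\rho_n).
\end{equation}

Next, for all real $t$ and $\epsilon$,
\begin{equation}\label{eq:hinge}
0\le(t-\epsilon)_+-(-\epsilon)_+-tI(\epsilon\le0)\le|t|\,I(|\epsilon|\le|t|).
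\end{equation}
Indeed, the middle expression is $(t-\epsilon)_+$ if $\epsilon>0$ and $(\epsilon-t)_+$ if $\epsilon\le0$. Equation~\eqref{eq:est} is linear in $\hat\bgamma$. Using \eqref{eq:hinge} with $t_i=\bZ_i^\top(\hat\bbeta-\bbeta^*)$, we may write it as
\begin{equation}\label{eq:exact}
-\hat\bJ(\hat\bgamma-\bgamma^*)=\hat\bfm+\hat\bM(\hat\bbeta-\bbeta^*)+\bR,\qquad
\|\bR\|\le\frac Cn\sum_{i=1}^n|t_i|\,I(|\epsilon_i|\le|t_i|).
\end{equation}

As $\bZ$ is bounded, there are constants $\tau_n=o(n^{-1/4})$ such that $\max_i|t_i|\le\tau_n$ with probability tending to one. On this event, $\|\bR\|\le C\tau_nn^{-1}\sum_iI(|\epsilon_i|\le\tau_n)$. The last expression has mean $O(\tau_n^2)$, because $(Y,\bZ)$ has a bounded density with bounded support. Hence $\bR=o_p(n^{-1/2})$. Moreover,
\[
\|\hat\bM(\hat\bbeta-\bbeta^*)\|\le\|\hat\bM\|^2+\|\hat\bbeta-\bbeta^*\|^2=O_p(\rho_n^2)+o_p(n^{-1/2}).
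\]
By (C3) and \eqref{eq:rates}, $\hat\bJ$ is invertible with probability tending to one, and $\hat\bJ^{-1}=\bJ^{-1}+O_p(\rho_n)$. Thus \eqref{eq:exact} gives
\[
\hat\bgamma-\bgamma^*=-\bJ^{-1}\hat\bfm+O_p(\rho_n^2)+o_p(n^{-1/2}).
\]
To finish, substitute \eqref{eq:master} for $\hat\bfm$ and note that $\rho_n^2\le2/n+2\delta_n^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
Suppose that $\delta_n=o(n^{-1/4})$. By Theorem~\ref{thm:exp} and the central limit theorem,
\[
n^{1/2}(\hat\bgamma-\bgamma^*)+n^{1/2}\bJ^{-1}\mu_n(\bfm)\to_dN(\bzero,\bJ^{-1}\bOmega\bJ^{-1}).
\]
A nonrandom shift leaves a weak limit unchanged if and only if the shift tends to zero. This proves the second assertion. If $\delta_n=O(\sigma_{1,n}^p+\sigma_{2,n}^p)$, then (C8) gives $\delta_n=o(n^{-1/2})$ and hence $\mu_n(\bfm)=o(n^{-1/2})$. This proves the first.
\end{proof}

\section{Proof of Lemmas~\ref{lem:lin}--\ref{lem:proj}}\label{app:lemmas}

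By (C7) and a change of variables,
\begin{equation}\label{eq:K1}
|\cK_n|\le C\sigma^{-q},\qquad \int\{|\cK_n(w,w')|+|\cK_n(w',w)|\}\,d\lambda(w')\le C .
\end{equation}
Since $f\le C$ and $F_n\ge c$, it follows that $|\omega|\le C\sigma^{-q}$ and $\E\{\omega(w,W)^2\}\le C\sigma^{-q}$. By (C8), $\sigma\to0$ and $n\sigma^{2q}\to\infty$, so $(n\sigma^q)^{-1}=o(n^{-1/2})$.

\subsection{Proof of Lemma~\ref{lem:lin}}

\begin{proof}
Let $B_i=n^{-1}\sum_j(\omega_{ij}-1)$, so that $\hat r_i-r_i=A_i/(1+B_i)$. Let $\xi_i$ be the Euclidean norm of $(A_i^{(1)},B_i^{(1)},A_i^{(2)},B_i^{(2)})$.

The term $j=i$ contributes at most $C/(n\sigma^q)$ to $A_i$ and to $B_i$. Given $O_i$, the other summands are independent, with variance at most $C\sigma^{-q}$ and with means $b(W_i)$ and $e(W_i)$, respectively. Therefore
\begin{equation}\label{eq:mse}
\E\xi_i^2\le C\delta_n^2+o(n^{-1/2}).
\end{equation}
By Markov's inequality and (C6), it now suffices to show that, for all large $n$,
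\begin{equation}\label{eq:global}
|\tilde\kappa_i-\kappa_i-L_i|\le C\xi_i^2+(1-c_{u,n})\quad\text{almost surely}.
\end{equation}

Fix a constant $0<\eta\le c/4$, and suppose first that $\xi_i\le\eta$. Then $|\hat r_i-r_i|\le2\xi_i$ and $|\hat r_i-r_i-A_i|\le\xi_i^2$. In particular, $(\hat\pi_i,\hat v_i)$ lies in $[c/2,1-c/2]\times[-1,2]$, where $\varphi_0$ and $\varphi_1$ have bounded first and second derivatives. Taylor's theorem gives $|\hat\kappa_i-\kappa_i-L_i|\le C\xi_i^2$. If $\eta$ is small enough, it also gives $|\hat\kappa_i-\kappa_i|\le c/2$. For large $n$ we then have
\begin{equation}\label{eq:trunc}
|\tilde\kappa_i-\hat\kappa_i|\le1-c_{u,n}.
\end{equation}
Indeed, in an arm where $c<\kappa<1-c$, no truncation takes place. In an arm where $\kappa=1$, every subject has $V=D$, so $\hat v_i=D_i$ and $\hat\kappa_i=1$. This proves \eqref{eq:global} in the first case.

Suppose next that $\xi_i>\eta$. Both $\tilde\kappa_i$ and $\kappa_i$ lie in $[0,1]$, so the left side of \eqref{eq:global} is at most $1+C\xi_i\le(\eta^{-2}+C\eta^{-1})\xi_i^2$.
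\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}

\begin{proof}
We use one textbook fact: if $K,\phi\in L^1(\mathbb{R}^q)$ and $\int K=1$, then $\sigma^{-q}K(\cdot/\sigma)*\phi\to\phi$ in $L^1$ as $\sigma\to0$ \citep[Theorem~8.14]{Folland}. Apply it to $K(u)$ and $K(-u)$, for each value of the discrete coordinates. For every bounded $\phi\in L^1(\lambda)$, we get
\begin{equation}\label{eq:K2}
T_n\phi:=\int\cK_n(\cdot,w)\phi(w)\,d\lambda(w)\to\phi,\qquad
T_n'\phi:=\int\cK_n(w,\cdot)\phi(w)\,d\lambda(w)\to\phi
\end{equation}
in $L^1(\lambda)$. Since $|F_n-f|\le|T_nf-f|$ on $\cS$, we have $F_n\to f$ in $L^1(\cS)$.

Let $\phi$ be bounded and vanish outside $\cS$. As $F_n\ge c$, both $T_n(\phi f)/F_n$ and $\phi f/F_n$ tend to $\phi$ in $L^1(\cS)$. So does $T_n'(\phi f/F_n)$, because \eqref{eq:K1} bounds the norm of $T_n'$ on $L^1(\lambda)$. These functions are uniformly bounded by \eqref{eq:K1}, and $f\le C$. Hence, in mean square,
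\begin{equation}\label{eq:ms}
\begin{split}
\E\{\omega_{12}\phi(W_2)|O_1\}&=\{T_n(\phi f)/F_n\}(W_1)\to\phi(W_1),\\
\E\{\omega_{21}\phi(W_2)|O_1\}&=\{T_n'(\phi f/F_n)\}(W_1)\to\phi(W_1).
\end{split}
\end{equation}
The first line, with $\phi=1$ and $\phi=r$ on $\cS$, shows that $e(W)$ and $b(W)$ tend to zero in mean square. Thus $\delta_n\to0$.

Now put $\nu_n=\E\{a\,b(W)\}$, which tends to zero, and
\[
u_{ij}=a_i\omega_{ij}(V_j-r_i)-\bar a_j(V_j-r_j)-\nu_n .
\]
We must show that $\sum_{i,j}u_{ij}=o_p(n^{3/2})$. The diagonal terms add up to $O(n\sigma^{-q})=o(n^{3/2})$. Off the diagonal, $\E u_{12}=0$, $\E u_{12}^2\le C\sigma^{-q}$, and
\begin{align*}
\E(u_{12}|O_1)&=a_1b(W_1)-\nu_n,\\
\E(u_{21}|O_1)&=V_1\{\E(\omega_{21}\bar a_2|O_1)-\bar a_1\}-\{\E(\omega_{21}\bar a_2r_2|O_1)-\bar a_1r_1\}-\nu_n .
\end{align*}
Both conditional expectations tend to zero in mean square by \eqref{eq:ms}. Let $U_{ij}=u_{ij}+u_{ji}$. Terms with disjoint indices are independent, and terms with one common index are independent given that observation. Therefore
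\begin{align*}
\E\Big(\sum_{i<j}U_{ij}\Big)^2&=\binom n2\E U_{12}^2+n(n-1)(n-2)\,\E\big[\{\E(U_{12}|O_1)\}^2\big]\\
&=O(n^2\sigma^{-q})+o(n^3)=o(n^3).
\end{align*}
Markov's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abadie et~al.(2002)]{AAI}
Abadie, A., Angrist, J., Imbens, G., 2002. Instrumental variables estimates of the effect of subsidized training on the quantiles of trainee earnings. Econometrica 70, 91--117.

\bibitem[Alexander and Talagrand(1989)]{AT}
Alexander, K.S., Talagrand, M., 1989. The law of the iterated logarithm for empirical processes on Vapnik--\v{C}ervonenkis classes. Journal of Multivariate Analysis 30, 155--166.

\bibitem[Andrews(1994)]{Andrews}
Andrews, D.W.K., 1994. Empirical process methods in econometrics. Handbook of Econometrics 4, 2247--2294.

\bibitem[Barendse(2020)]{Barendse}
Barendse, S., 2020. Efficiently weighted estimation of tail and interquantile expectations. Working paper.

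\bibitem[Chen and Yen(2021)]{ChenYen}
Chen, L.-Y., Yen, Y.-M., 2021. Estimations of the conditional tail average treatment effect. arXiv:2109.08793.

\bibitem[Choi and Yang(2020)]{ChoiYang}
Choi, J., Yang, X., 2020. Bias correction and robust inference in semiparametric models. arXiv:1908.00414.

\bibitem[Cram\'er(1946)]{Cramer}
Cram\'er, H., 1946. Mathematical Methods of Statistics. Princeton University Press.

\bibitem[Doukhan et~al.(1995)]{DMR}
Doukhan, P., Massart, P., Rio, E., 1995. Invariance principles for absolutely regular empirical processes. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 31, 393--427.

\bibitem[Folland(1999)]{Folland}
Folland, G.B., 1999. Real Analysis: Modern Techniques and Their Applications, 2nd ed. Wiley.

\bibitem[Gasser et~al.(1985)]{GMM}
Gasser, T., M\"uller, H.-G., Mammitzsch, V., 1985. Kernels for nonparametric curve estimation. Journal of the Royal Statistical Society, Series B 47, 238--252.

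\bibitem[He et~al.(2022)]{HTZ}
He, X., Tan, K.M., Zhou, W.-X., 2022. Robust estimation and inference for expected shortfall regression with many regressors. arXiv:2212.05565.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19, 293--325.

\bibitem[Knight(1998)]{Knight}
Knight, K., 1998. Limiting distributions for $L_1$ regression estimators under general conditions. Annals of Statistics 26, 755--770.

\bibitem[Newey(1994)]{Newey}
Newey, W.K., 1994. Kernel estimation of partial means and a general variance estimator. Econometric Theory 10, 233--253.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W.K., McFadden, D., 1994. Large sample estimation and hypothesis testing. Handbook of Econometrics 4, 2111--2245.

\bibitem[Pollard(1991)]{Pollard}
Pollard, D., 1991. Asymptotics for least absolute deviation regression estimators. Econometric Theory 7, 186--199.

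\bibitem[Powell et~al.(1989)]{PSS}
Powell, J.L., Stock, J.H., Stoker, T.M., 1989. Semiparametric estimation of index coefficients. Econometrica 57, 1403--1430.

\bibitem[Wei et~al.(2023)]{WTH}
Wei, B., Tan, K.M., He, X., 2023. Estimation of complier expected shortfall treatment effects with a binary instrumental variable. arXiv:2303.12652. Statements and numbering refer to the arXiv version.

\end{thebibliography}

\end{document}
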